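\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\F}[1]{\mathsf{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Dm}{\Diamond}
\newcommand{\Er}{\Delta^{-1}_{\omega^\omega}}
\newcommand{\Walk}{\mathit{Walk}}
\newcommand{\Cmp}{\mathit{Cmp}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\Core}{\mathit{Core}}
\newcommand{\Fut}{\mathit{Fut}}
\newcommand{\Past}{\mathit{Past}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\up}{{\uparrow}}

\title{Interval Temporal Logics over Strongly Discrete\\ Linear Orders: the Degrees of Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

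\begin{document}
\maketitle

\begin{abstract}
Halpern and Shoham's logic HS has one modality for each of Allen's relations between time intervals. Bresolin, Della Monica, Montanari, Sala, and Sciavicco determined which sets of modalities have a decidable satisfiability problem over strongly discrete linear orders, under the strict semantics, and gave the complexity of these fragments. In the same setting, we determine the exact complexity of all the other fragments. They fall into four many-one degrees: each is complete for $\Sigma^0_1$, for $\Pi^0_1$, for $\Sigma^1_1$, or for level $\omega^\omega$ of Ershov's hierarchy. The last case includes the logic $\F{A\bar AB\bar B}$, which is therefore Turing equivalent to the halting problem without being truth-table reducible to it. The same classification holds over the integers. We end with the natural numbers, where the undecidable fragments fall into three degrees.
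\end{abstract}

\section{Introduction}

In an interval temporal logic, a formula is true or false of a period of time, and the modalities move from one period to another. The reference logic of this kind is Halpern and Shoham's HS~\cite{HS}, whose twelve modalities correspond to Allen's relations~\cite{Allen}. Since HS is undecidable over the usual flows of time, much work has gone into the fragments obtained by keeping only some of the modalities.

This paper deals with strongly discrete linear orders, in which any two points are finitely many steps apart. Bresolin et al.~\cite{BDMSS,BDMSSj} proved that 44 expressively different fragments are decidable over this class, and that each is NP-, NEXPTIME-, or EXPSPACE-complete. Their classification places all other fragments in a single category, that of undecidable logics. It does not say, for instance, which of them have a recursively enumerable set of validities, or which admit a terminating search for a model when one exists.

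The closest results on these questions are the following:
\emph{(i)} satisfiability for full HS over $\N$ is $\Sigma^1_1$-hard~\cite{HS}, and so is satisfiability for the product of two copies of $(\N,<)$~\cite{RZ}, which is essentially $\F{\bar B\bar E}$ over $\Z$;
\emph{(ii)} the undecidability of the logic of sub-intervals was proved by a reduction from the halting problem~\cite{MM}, which gives $\Sigma^0_1$-hardness;
\emph{(iii)} the logic of overlaps is undecidable, by reductions from tiling problems~\cite{Dark};
\emph{(iv)} $\F{A\bar AB\bar B}$ is Ackermann-complete over finite orders and undecidable over $\N$, through a connection with lossy counter machines~\cite{MPS,Schmitz};
\emph{(v)} the reduction given in~\cite{BDMSS} for $\F{AE}$, $\F{A\bar E}$, and their mirror images starts from a $\Pi^0_1$-complete problem~\cite{DL}.

We extend the classification of~\cite{BDMSS,BDMSSj} by finding the many-one degree of every undecidable fragment. The main steps, which to our knowledge are new, are as follows:
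\emph{(i)} $\Sigma^1_1$-hardness already holds for $\F O$ alone and for $\F{DL}$, $\F{\bar BD}$, $\F{D\bar D}$, $\F{\bar DL}$, and $\F{\bar DE}$ (Section~\ref{sec:high});
\emph{(ii)} satisfiability for $\F{\bar B\bar D}$ is recursively enumerable, although the logic can force infinite models (Section~\ref{sec:re});
\emph{(iii)} $\F{\bar AB\bar B}$ is in $\Pi^0_1$, while $\F{\bar ABL}$, $\F{\bar A\bar BL}$, and their extensions up to $\F{A\bar AB\bar B}$ are complete for level $\omega^\omega$ of Ershov's hierarchy (Section~\ref{sec:ershov}).
Section~\ref{sec:nat} gives the classification over $\N$. The results on decidable fragments are quoted. All lower bounds for undecidable ones are proved here, because we need them for several classes of orders at once.

\section{HS and its Fragments}\label{sec:pre}

A linear order is \emph{strongly discrete} if there are finitely many points between any two of its points. We identify such an order with a convex subset of $\Z$. Up to isomorphism it is finite, or $\N$, or $\Z^-=\{\dots,-1,0\}$, or $\Z$. We write $\SD$ for the class of these orders.

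As in~\cite{BDMSS}, we use the strict semantics: an \emph{interval} is a pair $[x,y]$ with $x<y$, and its \emph{length} is $y-x$. The interval $[x',y']$ is an \emph{$X$-successor} of $[x,y]$ under the following conditions:
\[
\begin{array}{lll}
A:\ y=x', & B:\ x=x',\ y'<y, & D:\ x<x',\ y'<y,\\
L:\ y<x',\qquad & E:\ x<x',\ y=y',\qquad & O:\ x<x'<y<y'.
\end{array}
\]
The relation $\bar X$ is the inverse of $X$. Formulas are built from proposition letters, Boolean connectives, and the twelve modalities $\dia X$, with duals $[X]$. A model assigns a set of intervals to each letter, and $\dia X\psi$ holds at an interval if $\psi$ holds at one of its $X$-successors. A formula is \emph{satisfiable} over a class of orders if it holds at some interval, called the \emph{root}, of a model over an order in the class.

A \emph{fragment} is a set of modalities. Its \emph{mirror image} is obtained by the exchanges $A\leftrightarrow\bar A$, $L\leftrightarrow\bar L$, $O\leftrightarrow\bar O$, $B\leftrightarrow E$, and $\bar B\leftrightarrow\bar E$. Mirroring corresponds to time reversal, so it preserves complexity over $\SD$ and over $\Z$, and it swaps $\N$ with $\Z^-$. We use the standard equations
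\[
\begin{array}{lll}
\dia Lp\equiv\dia A\dia Ap, & \dia Dp\equiv\dia B\dia Ep, & \dia Op\equiv\dia E\dia{\bar B}p,\\
\dia{\bar L}p\equiv\dia{\bar A}\dia{\bar A}p,\quad & \dia{\bar D}p\equiv\dia{\bar B}\dia{\bar E}p,\quad & \dia{\bar O}p\equiv\dia B\dia{\bar E}p.
\end{array}
\]
A fragment is \emph{closed} if it contains every modality that these equations define from its members. Closing a fragment does not change the many-one degree of its satisfiability problem. A closed fragment containing none of $D,\bar D,O,\bar O$ is included in $\F{A\bar AB\bar BL\bar L}$ or in its mirror image.

Besides the usual classes $\Sigma^0_1$, $\Pi^0_1$, and $\Sigma^1_1$, we need one level of Ershov's hierarchy~\cite{Ershov}. Its members are called $\omega^\omega$-computably approximable in~\cite{DG}. Ordinals are written in Cantor normal form.

\begin{definition}
A set $H\subseteq\N$ is in $\Er$ if there are computable functions $g(n,s)\in\{0,1\}$ and $o(n,s)<\omega^\omega$ such that
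\emph{(i)} $o(n,s+1)\le o(n,s)$, with strict inequality whenever $g(n,s+1)\ne g(n,s)$, and
\emph{(ii)} $n\in H$ iff $\lim_s g(n,s)=1$.
\end{definition}

This class includes $\Sigma^0_1$ and $\Pi^0_1$. It is closed under finite unions, as one sees by taking the natural (coefficient-wise) sum $\oplus$ of the ordinals. Completeness for undecidable classes always refers to many-one reductions. Sections~\ref{sec:high}--\ref{sec:ershov} prove the following theorem, whose first row is the result of~\cite{BDMSS,BDMSSj}.

\begin{theorem}\label{thm:main}
Let $\mathcal F$ be a closed fragment of HS. Both over $\SD$ and over $\Z$, the complexity of its satisfiability problem is given by the first row of the following table that applies to it.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
 & $\mathcal F$ or its mirror image is included in & Satisfiability is\\
\hline
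1 & $\F{A\bar AL\bar L}$ or $\F{AB\bar BL\bar L}$ & decidable\\
2 & $\F{\bar AB\bar B\bar L}$ & $\Pi^0_1$-complete\\
3 & $\F{A\bar AB\bar BL\bar L}$ & $\Er$-complete\\
4 & $\F{BDE}$ or $\F{\bar B\bar D}$ & $\Sigma^0_1$-complete\\
5 & HS & $\Sigma^1_1$-complete\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{corollary}
Over $\SD$ and over $\Z$, the undecidable fragments with a recursively enumerable set of validities are, up to closure, $\F{\bar AB}$, $\F{\bar A\bar B}$, $\F{\bar AB\bar B}$, and their mirror images. The problems in row 3 are Turing equivalent to the halting problem, but not truth-table reducible to it.
\end{corollary}

\begin{proof}
The problems in rows 3--5 are $\Sigma^0_1$-hard, which gives the first claim. Those in row 3 are also limit computable, hence Turing equivalent to the halting set. Consider the set of all $e$ such that program $e$, on input $e$, outputs a truth-table condition that is false of the halting set. By diagonalization, it is not truth-table reducible to the halting set. It is in $\Er$: use the ordinal $\omega$ until the condition appears, and then the number of its queries not yet seen to halt.
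\end{proof}

\section{$\Sigma^1_1$-Completeness}\label{sec:high}

Satisfiability for HS over $\SD$, $\Z$, or $\N$ is in $\Sigma^1_1$, since truth is arithmetical in the order and the valuation. The lower bounds rest on one observation. On the intervals that start in one block of points and end in a later block, each of $D,\bar D,O,\bar O$ is a strict product order on a rectangle. We first show that a single modality can compare the two sides of a rectangle, and then arrange rectangles into computations.

\subsection{Walks and boxes}

The two coordinates of a point of $\Z^2$ are its \emph{column} and its \emph{row}. We write $p\le p'$ for the componentwise order. We write $p\prec p'$, and say that $p'$ \emph{sees} $p$, if both coordinates of $p$ are strictly smaller. A \emph{planar model} is a $\le$-convex subset of $\Z^2$, whose elements are called \emph{cells}, with a valuation. The formula $\Dm\psi$ holds at a cell if it sees a cell satisfying $\psi$, and $\Box=\neg\Dm\neg$. Transposing the coordinates preserves truth.

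An interval model is a planar model in two ways:
\[
[x,y]\mapsto(y,-x)\ \text{ with }\Dm=\dia D,\qquad
[x,y]\mapsto(x,-y)\ \text{ with }\Dm=\dia{\bar D}.
\]
In both, transposition amounts to time reversal.

The next device is a variant of the ``clouds'' of Marcinkowski and Michaliszyn~\cite{MM}, who also use three cyclic labels to fix an orientation. Given a finite set of \emph{labels}, take a letter $s_\lambda$ for each label $\lambda$, and say that a cell \emph{has label} $\lambda$ if it satisfies
\[
\sigma_\lambda=\Dm s_\lambda\wedge\bigwedge_{\mu\ne\lambda}\neg\Dm s_\mu .
\]
For a directed graph $G$ on the labels, with no cycles of length 1 or 2, let
\[
\Walk(G)=\bigwedge_{\lambda\text{ not a sink}}\Bigl(\Dm\Dm\sigma_\lambda\rightarrow\bigvee_{\lambda\to\mu}\Dm\sigma_\mu\Bigr).
\]
A cell $p$ \emph{has room} if $p+(2,2)$ is a cell satisfying $\Walk(G)$.

\begin{lemma}\label{lem:walk}
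Cells with different labels are $\le$-incomparable. Every labeled cell $p_0$ starts a sequence $p_0,p_1,\dots$ of cells, called a \emph{$G$-walk}, such that
\emph{(i)} their labels form a path in $G$;
\emph{(ii)} either all steps $p_{n+1}-p_n$ have the form $(1,-k)$ with $k\ge1$ (the walk is \emph{rightward}), or all have the form $(-k,1)$ with $k\ge1$; and
\emph{(iii)} the sequence is infinite, or its last cell has a sink label or has no room.
\end{lemma}

\begin{proof}
If $p\le p'$ and $p$ has label $\lambda$, then $p'$ satisfies $\Dm s_\lambda$ and can have no other label. Suppose that $p_n$ has room and its label is not a sink. By convexity, $p_n+(2,2)$ satisfies the premise of the corresponding implication. This yields a suitably labeled $p_{n+1}\le p_n+(1,1)$. As $p_n$ and $p_{n+1}$ are incomparable, the step has one of the two forms. Consecutive steps of different forms would give $p_{n+2}\le p_n$, although these cells have different labels.
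\end{proof}

Two steps of the same form from one cell lead to comparable cells. Hence, if two walks from $p_0$ have different second labels, one of them is rightward.

To build walks, take points $p_n$ with steps of the form $(1,-k)$, and labels with $\lambda_n\ne\lambda_{n+1}$. Put $s_{\lambda_n}$ at the \emph{marker} $p_n-(1,1)$, and put these letters nowhere else. A point $z$ sees the markers of the $p_n\le z$, and their indices are consecutive. Thus $p_n$ has label $\lambda_n$, it is the lowest labeled cell in its column, and every labeled cell is $\ge$ some $p_n$ with the same label. If $n$ ranges over $\Z$ and all steps are $(1,-1)$, the $p_n$ are the only labeled cells. We call this \emph{marking} the sequence.

The \emph{$m\times n$ box} is the set $\{0,\dots,m\}\times\{0,\dots,n\}$. Its \emph{top} is $(m,n)$, and its \emph{body} consists of the $mn$ cells seen by the top. A formula \emph{accepts} $(m,n)$ if it holds at the top under some valuation; this is symmetric in $m$ and $n$. Write $\Dm^{=k}\psi$ for $\Dm^k\psi\wedge\neg\Dm^{k+1}\psi$. For example, $\Zero=\Dm^{=6}\top$ accepts $(m,n)$ iff $\min(m,n)=6$.

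\begin{lemma}\label{lem:box}
For $\delta\in\{0,1\}$ and $r\in\Z_3$, there is a formula $\Cmp(\delta,r)$ that accepts $(m,n)$ iff $|m-n|=\delta$, $\min(m,n)\ge6$, and $\min(m,n)\equiv r\pmod 3$.
\end{lemma}

\begin{proof}
Use the labels $\alpha,\zeta,0,1,2$. Let $G$ have the edges $\alpha\to1$, $0\to1\to2\to0$, and $(r-5\bmod3)\to\zeta$, and let $G^{-1}$ be its reverse. There is a path of length $k$ from $\alpha$ to $\zeta$ iff $k\ge2$ and $k+4\equiv r$. Put
\[
\Cmp(\delta,r)=\Box\bigl(\Walk(G)\wedge\Walk(G^{-1})\wedge(\sigma_\alpha\vee\sigma_\zeta\rightarrow\neg\Dm\Dm\top)\bigr)\wedge\Dm^{=3}\sigma_\alpha\wedge\Dm^{=3+\delta}\sigma_\zeta .
\]

Suppose that this holds at the top, and consider the body. Labeled cells have positive coordinates, and those labeled $\alpha$ or $\zeta$ have a coordinate equal to 1. By incomparability, after transposing if necessary, all $\alpha$-cells are in column 1 and all $\zeta$-cells are in row 1. Let $(1,b)$ and $(a,1)$ be the least ones. Then
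\begin{equation}\label{eq:box}
\min(m-1,n-b)=3,\qquad\min(m-a,n-1)=3+\delta .
\end{equation}
A $G$-walk from $(1,b)$ must be rightward. Each of its cells not labeled $\zeta$ is incomparable with $(a,1)$, so it has column less than $a$ and row at most $b$. By~\eqref{eq:box}, it has room. The walk therefore ends at a $\zeta$-cell in column $a$, after $k=a-1$ steps. Every step lowers the row, so $b\ge a$. The same argument for $G^{-1}$ gives $a\ge b$. Thus $a=b=k+1\ge3$. Now~\eqref{eq:box} gives $m,n\ge6$, and then $n=k+4$ and $m=n+\delta$.

Conversely, let $n=k+4$ and $m=n+\delta$. Mark the cells $(i+1,k-i+1)$, for $0\le i\le k$, along the path of length $k$ from $\alpha$ to $\zeta$. Neighboring cells differ by $(1,-1)$, so both walk formulas hold. The $\alpha$-cells are the $(1,b)$ with $b>k$, and the $\zeta$-cells are the $(a,1)$ with $a>k$. Hence the other conjuncts hold too.
\end{proof}

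\subsection{Block programs and layouts}

\begin{definition}
A \emph{block program} is a finite directed graph of \emph{states}, with an initial state $q_0$ that has a successor and no predecessor. Each state has a \emph{color} $\kappa(q)\in\Z_{20}$, with $\kappa(q_0)=0$ and $\kappa(q')=\kappa(q)+1$ whenever $q\to q'$. Each state also has a set of \emph{tests} $(d,\gamma)$, where $d\in\{2,8\}$ and $\gamma$ is $\Zero$ or some $\Cmp(\delta,r)$. States of odd color, and states reachable in fewer than 40 steps, have no tests.

A \emph{run} of length $\ell\le\omega$ is a path $(q_n)_{n<\ell}$ from $q_0$, with positive integers $e_n,f_n$, such that $\gamma$ accepts $(e_{n+d},f_{n-1})$ whenever $(d,\gamma)$ is a test of $q_n$ and $n+20<\ell$.
\end{definition}

No test involves $e_0$, an $e_n$ with $n$ odd, or an $f_n$ with $n$ even. So we may assume that a given run has $e_0=1$ and $e_n=f_n$ for all $n$; we call such a run \emph{normal}. We may then increase the $f_n$ with $n$ even at will.

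\begin{lemma}\label{lem:prog}
The existence of an infinite run of a block program is $\Sigma^1_1$-hard. Moreover, from a deterministic two-counter machine one can compute a block program with a state $h$ such that some infinite run visits $h$ if the machine halts, and no run visits $h$ otherwise.
\end{lemma}

\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation visiting its initial location infinitely often~\cite{AH}. Add a third counter, which is set to an arbitrary value by the steps leaving that location and is decremented by all other steps. The question becomes whether there is an infinite computation.

Let $v_t=e_{42+2t}-6$ represent the value of counter $t\bmod3$ after $\lfloor t/3\rfloor$ steps. The state at position $n=40+2t$ stores the current machine transition, the value $t\bmod 3$, and a guessed residue $r$. It has the test $(2,\Cmp(0,r))$, which says that $f_{n-1}=v_t+6$, $v_t\ge0$, and $v_t\equiv r$. A second test,
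\[
(8,\Cmp(0,r)),\qquad(8,\Cmp(1,r)),\qquad\text{or}\qquad(8,\Cmp(1,r-1)),
\]
then says that $v_{t+3}=v_t$, that $v_{t+3}=v_t+1$, or that $v_{t+3}=v_t-1\ge0$, respectively. Omitting it leaves $v_{t+3}$ free. The test $(2,\Zero)$ says that $v_t=0$, and is used for zero tests and for $t<3$. Infinite runs now correspond to infinite computations.

For the second claim, leave the third counter unused. Let the halting transition be followed by at least 40 states without tests, then by $h$, and then by a cycle without tests.
\end{proof}

Fix $X\in\{D,\bar D,O,\bar O\}$, and suppose that a formula $in_q$ is given for each state. Let $in^c$ be the disjunction of the $in_q$ with $\kappa(q)=c$. Let $\rho_{i,j}$ say that $in^c$ holds exactly for the colors $c\in\{i,\dots,j\}$ modulo 20. Put $(\varepsilon,\varepsilon')=(-1,1)$ for $D$ and $\bar D$, $(-1,-1)$ for $O$, and $(1,1)$ for $\bar O$. Let $\gamma^\rho$ result from $\gamma$ by recursively replacing $\Dm\psi$ with $\dia X(\rho\wedge\psi)$. Define
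\[
\Test=\bigwedge_{q}\ \bigwedge_{(d,\gamma)\text{ test of }q}\bigl(in_q\wedge\rho_{i+\varepsilon,j+\varepsilon'}\rightarrow\gamma^{\rho_{i,j}}\bigr),
\qquad i=\kappa(q)-1,\quad j=\kappa(q)+d,
\]
where each conjunct uses private copies of the letters of $\gamma$. In a planar model, we read $\dia X$ as $\Dm$ and use the offsets $(-1,1)$.

\begin{definition}
A \emph{layout} of a path $(q_n)_{n<\ell}$ in a model consists of positive integers $e_n,f_n$ and pairwise disjoint subsets $R(i,j)$ of the model, for $20\le i<j\le i+12$ and $j+1<\ell$, such that:
\begin{itemize}
\item[\emph{(R1)}] $\rho_{i,j}$ and $in_{q_i},\dots,in_{q_j}$ hold on $R(i,j)$;
\item[\emph{(R2)}] $R(i,j)$, with the $X$-successor relation, is isomorphic to the body of the $e_j\times f_i$ box;
\item[\emph{(R3)}] if $j\ge i+3$ and $C=R(i+\varepsilon,j+\varepsilon')$ is defined, then every element of $R(i,j)$ is a successor of every element of $C$, and every successor of an element of $C\cup R(i,j)$ that satisfies $\rho_{i,j}$ is in $R(i,j)$.
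\end{itemize}
The layout is \emph{clean} if the premise of the conjunct of $\Test$ for $q$ and $(d,\gamma)$ holds only on the sets $R(n-1+\varepsilon,n+d+\varepsilon')$ with $q_n=q$.
\end{definition}

\begin{lemma}\label{lem:layout}
If $\Test$ holds on all the sets of a layout, then its path and numbers form a run. Conversely, given a clean layout of an infinite run, the private letters can be interpreted so that $\Test$ holds everywhere.
\end{lemma}

\begin{proof}
By (R1)--(R3), evaluating $\gamma^{\rho_{i,j}}$ at an element of $R(i+\varepsilon,j+\varepsilon')$ is the same as evaluating $\gamma$ at the top of a box with body $R(i,j)$. With $i=n-1$ and $j=n+d$, this gives the first claim. For the second, choose an accepting valuation on $R(n-1,n+d)$ for each test of each $q_n$. The choices do not interfere, as the sets are disjoint and the letters are private.
\end{proof}

\subsection{Sub-intervals and super-intervals}

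Given a block program, we use a label $\star$, whose state is $q_0$; labels $(q,k)$ with $q\ne q_0$ and $k\in\Z_3$, whose state is $q$; and \emph{blank} labels $\beta_k$ with $k\in\Z_3$. The graph $G$ has the edges $\star\to(q,1)$ for $q_0\to q$, and $(q,k)\to(q',k+1)$ for $q'=q$ or $q\to q'$. The graph $G'$ has the edges $\star\to\beta_1$ and $\beta_k\to\beta_{k+1}$. In neither graph is a sink reachable from $\star$.

Let $\sigma_q$, $\sigma^c$, and $\sigma_\beta$ say that a cell has a label of state $q$, a label whose state has color $c$, and a blank label, respectively. Put
\[
in_q=\Dm\sigma_q,\qquad\Gamma=\Walk(G)\wedge\Walk(G')\wedge\Test .
\]
A $G$-walk from a $\star$-cell splits into \emph{groups} $0,1,\dots$, its maximal segments of constant state. Group 0 is a single cell, and the states of the groups form a path of the program.

\begin{lemma}\label{lem:walklayout}
Consider a rightward $G$-walk, or a finite initial part of one, which starts at a $\star$-cell $(a_0,b_0)$ and has only finite groups. There are sets $R(i,j)\subseteq\Z^2$ that form a layout of its path, provided that they consist of cells. Every point $z$ of these sets has the following properties:
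\emph{(i)} its row is less than $b_0$, and its column is a column of the walk and is at least $a_0+2$;
\emph{(ii)} $z$ sees a labeled cell, but it sees no blank cell and does not see all colors.
\end{lemma}

\begin{proof}
Let $p_n=(a_0+n,b_n)$ have label $\lambda_n$. Every labeled cell in the column of $p_n$ has label $\lambda_n$, and so its row exceeds $b_{n+1}$ if $p_{n+1}$ exists. Replace each $p_n$, other than the first and the last, by the lowest labeled cell in its column. By incomparability, the rows still decrease strictly. A labeled cell in a column $\le a_0$ differs in label from $p_0$ or from $p_1$, so its row exceeds $b_1$. Consequently, a point $(u,v)$ with $v\le b_1$, and with $u$ not beyond the last column of the walk, sees exactly the labels
\begin{equation}\label{eq:window}
\{\lambda_n: a_0+n<u\text{ and }b_n<v\}.
\end{equation}
The indices in~\eqref{eq:window} are consecutive. Let $n_i$ be the first index of group $i$, and put
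\[
U_j=\{u:n_j\le u-a_0-1<n_{j+1}\},\qquad V_i=\{v:b_{n_{i+1}-1}<v\le b_{n_i-1}\}.
\]
Let $R(i,j)=U_j\times V_i$, $e_j=|U_j|$, and $f_i=|V_i|$; numbers left undefined are irrelevant. Then $R(i,j)$ is the set of points for which the indices in~\eqref{eq:window} start in group $i$ and end in group $j$. This gives (i), (ii), (R1), and (R2). Every point of $R(i-1,j+1)$ sees all of $R(i,j)$. A cell seen from either set can only see groups among $i-1,\dots,j+1$, whose colors are distinct. This gives (R3).
\end{proof}

For the converse, take an infinite run with $e_0=1$ and $f_n\ge e_n$ for all $n$. Its \emph{standard model} has the whole of $\Z^2$ as its set of cells, and is obtained by marking a sequence $p_n=(n,b_n)$, $n\in\Z$. For $n\le0$ we put $b_n=-n$, and we label $p_0,p_{-1},\dots$ along $G'$. We label $p_0,p_1,\dots$ along $G$, so that group $i$ has state $q_i$ and $e_i$ cells. For $i\ge 1$, the $e_i$ steps into the cells of group $i$ lower the row by $f_i$ in total. A point is \emph{live} if it is $\ge$ some marker.

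\begin{lemma}\label{lem:standard}
For a suitable interpretation of the private letters, $\Gamma$ holds everywhere in the standard model. Suppose that $P\subseteq\Z^2$ is convex, and that $W\subseteq P$ contains every live point seen from $W$. Then restricting the model to $P$ changes neither the truth of $\Gamma$ nor the labels on $W$.
\end{lemma}

\begin{proof}
The walk formulas hold because $p_{n+1}\le p_n+(1,1)$ for $n\ge0$, and $p_{n-1}\le p_n+(1,1)$ for $n\le0$. Lemma~\ref{lem:walklayout} gives a layout of the run. Every point sees the labels of a set of consecutive $p_n$, and tests occur only from group 40 on. So the layout is clean, and Lemma~\ref{lem:layout} applies. For every subformula $\Dm\psi$ of $\Gamma$, the formula $\psi$ holds only at live points. The last claim follows by induction on subformulas.
\end{proof}

\begin{lemma}\label{lem:D}
The fragments $\F{DL}$, $\F{\bar BD}$, $\F{\bar DL}$, $\F{\bar DE}$, and $\F{D\bar D}$ are $\Sigma^1_1$-hard over $\SD$, over $\Z$, and over $\N$.
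\end{lemma}

\begin{proof}
For each fragment, we give a formula that is satisfiable over $\N$ and over $\Z$ if the block program has an infinite run, and over no strongly discrete order otherwise.

For the first four fragments, let $\Dm$ be $\dia D$, $\dia D$, $\dia{\bar D}$, $\dia{\bar D}$, and let $\dia S$ be $\dia L$, $\dia{\bar B}\dia D$, $\dia L$, $\dia{\bar D}\dia E$, respectively. Consider
\begin{equation}\label{eq:S}
[S](\Gamma\wedge\Box\Gamma)\wedge\dia S\Dm^3\sigma_\star\wedge[S]\bigl(\dia S\sigma^0\wedge\dia S\sigma^1\bigr).
\end{equation}
Suppose that it holds at $[x_0,y_0]$. The relation $S$ is transitive and strictly increases one fixed endpoint. Hence the order is right-unbounded, and colors 0 and 1 both occur on intervals with arbitrarily large right endpoints.

The $S$-successors $[x,y]$ of the root are given by $x>y_0$ for $\dia L$; by $x>x_0$ for $\dia{\bar B}\dia D$; and by $y>y_0$, with $x$ not the least point, for $\dia{\bar D}\dia E$. Let $W$ consist of these intervals and the cells they see. Then $\Gamma$ holds on $W$, and in all four cases
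\begin{equation}\label{eq:W}
\text{if $[x,y]\in W$, $x\le x'<y'$, and $y\le y'$, then $[x',y']\in W$.}
\end{equation}
In planar terms, $W$ is closed under passing to a cell whose column is no smaller and whose row is no larger.

There is a $\star$-cell $p_0$ with $p_0+(2,2)\in W$. Along a rightward walk from $p_0$, every $p_n+(2,2)$ is a cell. For $D$ this holds because the order is right-unbounded, and for $\bar D$ because the lengths of the intervals $p_n$ do not decrease. By~\eqref{eq:W}, every $p_n$ has room. So one of the $G$- and $G'$-walks from $p_0$ is rightward and infinite.

For each $n$, the labeled cells in columns before that of $p_n$ have bounded right endpoints. This is clear for $D$. For $\bar D$, each of them is incomparable with $p_n$ or $p_{n+1}$, so their rows are bounded below. Thus colors 0 and 1 occur in arbitrarily large columns, and hence infinitely often on the walk. It is therefore a $G$-walk with finite groups. By Lemmas~\ref{lem:layout} and~\ref{lem:walklayout} and by~\eqref{eq:W}, we obtain an infinite run as soon as the sets $R(i,j)$ consist of cells.

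\smallskip\noindent\emph{The fragments $\F{DL}$ and $\F{\bar BD}$.}
A point of $R(i,j)$ is a pair $[x,y]$ that contains a labeled interval and starts after $p_0$ does. So it is a cell, as required. Conversely, take the standard model of a normal run. Translate it so that the markers are the unit intervals and $p_0$ is far to the right. Every live point seen from an interval of $\N$ or $\Z$ is an interval of that order. By Lemma~\ref{lem:standard}, formula~\eqref{eq:S} holds at $[1,2]$.

\smallskip\noindent\emph{The fragments $\F{\bar DL}$ and $\F{\bar DE}$.}
Here we must exclude that a point of $R(i,j)$ is a pair with $x\ge y$. We use a separate set of \emph{guard} labels $0,1,2$, with formulas $\sigma'_k$ and the cycle $G''$ given by $0\to1\to2\to0$. In~\eqref{eq:S}, replace $\sigma_\star$ in the second conjunct by $\sigma'_0\wedge\Dm^3\sigma_\star$, and add to $\Gamma$ the conjuncts
\[
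\Walk(G'')\wedge\Walk(G''^{-1})\wedge\Bigl(\bigvee_k\sigma'_k\rightarrow\Dm\sigma_\beta\vee\bigwedge_c in^c\Bigr).
\]
The argument above also gives an infinite rightward guard walk $g_0,g_1,\dots$, and we can choose $p_0\prec g_0$. Let $z\in R(i,j)$. If its column is at most that of $g_0$, then $z\le g_0$. Otherwise it is in the column of some $g_n$. Lemma~\ref{lem:walklayout}(ii) excludes $g_n\le z$, so $z\le g_n$. In both cases $z$ lies between two cells, and is a cell by convexity.

Conversely, take a normal run. For even $i\ge2$, increase $f_i$ so that, in the standard model, the last cell of group $i$ has row less than $-(e_0+\dots+e_{i+21})$. Let $K=2+e_0+\dots+e_{21}$, and mark the points $(u,K-u)$, $u\in\Z$, with the guard labels $u\bmod3$. If $u<K-1$, this point sees the blank cell $p_{\min(-1,u-1)}$. Otherwise $p_{u-1}$ is in a group $j\ge22$. The point then sees groups $i,\dots,j$, where $i$ is the even member of $\{j-21,j-20\}$, and so it sees all colors. Thus the new conjuncts hold, and $(3,K-3)$ satisfies $\sigma'_0\wedge\Dm^3\sigma_\star$. Lemma~\ref{lem:standard} remains valid when the guard markers are counted as markers.

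Translate the model so that the guard cells are intervals of length 10 and $p_0$ is far to the right. Take the root $[1,m]$, where $m=K+12$. Over $\Z$, every point seen from a cell is a cell. Over $\N$, a live point seen from $W$ is contained in a marker that ends after $m$. Such a marker starts at a positive point, because blank and guard markers have length at most $m$ and the others are far to the right. So the live point is a cell. In both cases Lemma~\ref{lem:standard} applies, and the formula holds at the root.

\smallskip\noindent\emph{The fragment $\F{D\bar D}$.}
With $\Dm=\dia D$, use
\[
\sigma_\star\wedge\dia{\bar D}\top\wedge[\bar D][D]\Bigl(\Gamma\wedge\bigwedge_c\bigl(\sigma^c\rightarrow\dia{\bar D}^3\top\wedge\dia{\bar D}(in^{c+1}\wedge\neg in^{c-1})\bigr)\Bigr).
\]
It holds at $p_0$ in the model used for $\F{DL}$. Conversely, in any model of it, $[\bar D][D]$ ranges over all intervals that avoid the extreme points of the order. By induction, the conjunct $\dia{\bar D}^3\top$ gives room to every cell of a $G$-walk from the root. The walk is thus infinite. Reversing time if necessary, we may assume that it is rightward, so that the order is right-unbounded.

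Suppose that a group $j$ is infinite. Then $j\ge1$. Take cells $p$ and $p'$ in groups $j$ and $j-1$. Some cell $z$ sees $p$ and a cell $p''$ of color $j+1$, but does not see $p'$. The column of $p''$ precedes that of $p'$, since only colors $j-1$ and $j$ occur from there on. So the row of $p'$ is below that of $p''$, while its column precedes that of $p$. Hence $z$ sees $p'$, a contradiction. All groups are therefore finite, and we conclude as for $\F{DL}$.
\end{proof}

\subsection{Overlaps}

Chains of overlapping intervals are also the starting point of the reductions in~\cite{Dark}. Here their interiors serve as the blocks of a layout. The \emph{interior} of $[x,y]$ is $\{x+1,\dots,y-1\}$.

\begin{lemma}\label{lem:O}
The fragment $\F O$ is $\Sigma^1_1$-hard over $\SD$, over $\Z$, and over $\N$. The fragment $\F{L\bar O}$ is $\Sigma^1_1$-hard over $\N$.
\end{lemma}

\begin{proof}
Take letters $t_q,l_q$ for each state, and let $t^c$ be the disjunction of the $t_q$ with $\kappa(q)=c$. A \emph{link} of state $q$ is an interval satisfying $t_q$. Define
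\[
\begin{array}{lll}
X=O: & in_q=\dia O(l_q\wedge\dia Ot^{\kappa(q)+1}),\quad & \nu=\bigwedge_q\bigl(t_q\rightarrow\dia O\bigvee_{q\to q'}t_{q'}\bigr),\\[4pt]
X=\bar O:\quad & in_q=\dia{\bar O}(l_q\wedge[\bar O]\bot), & \nu=\bigwedge_{q'\ne q_0}\bigl(t_{q'}\rightarrow\dia{\bar O}\bigvee_{q\to q'}t_q\bigr),
\end{array}
\]
\[
\chi=\Test\wedge\nu\wedge\bigwedge_{q\ne q'}\neg(l_q\wedge l_{q'})\wedge\bigwedge_q\bigl(t_q\rightarrow\dia X\top\wedge[X]l_q\bigr).
\]
The two formulas are
\[
t_{q_0}\wedge\chi\wedge[O]\chi\wedge[O][O]\chi
\qquad\text{and}\qquad
[L]\Bigl(\chi\wedge[\bar O][\bar O]\chi\wedge\neg t_{q_0}\wedge\dia L\bigvee_qt_q\Bigr).
\]

\noindent\emph{Extracting a chain.}
Suppose that the first formula holds at $[x_0,y_0]$. An interval $[x,y]$ reachable from the root by $O$-steps has $x>x_0$, $y>y_0$, and length at least 2. Every such interval is reachable in one step or, through $[x_0+1,x+1]$, in two. So $\chi$ holds at all reachable intervals, and we ignore the others. By $\nu$, there are links $T_0,T_1,\dots$, each an $O$-successor of the previous one, whose states form a path $q_0,q_1,\dots$. In particular, the order is right-unbounded. Two links with a common interior point $z$ have a common successor $[z,z']$, and hence the same state.

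Suppose that the second formula holds over $\N$. Then $\chi$ holds at every $[x,y]$ of length at least 2, which is reached through $[z-1,z+1]$ and $[x+1,z]$ for large $z$. We only consider links of length at least 2. They start at positive points, so two of them with a common interior point $z$ have the common successor $[0,z]$, and again the same state. There are non-initial links $[x,y]$ with $x$ arbitrarily large. For each of them, $x$ and $x+1$ are interior to links of different states, so no link has both in its interior. Hence only finitely many links start at any given point. By $\nu$, every link ends a finite chain that begins with a link of state $q_0$, and there are finitely many links of that state. K\"onig's lemma gives an infinite chain $T_0,T_1,\dots$ as before.

In both cases, $T_n$ and $T_{n+1}$ overlap and have disjoint interiors. So the interiors $I_0,I_1,\dots$ are consecutive nonempty blocks of points. Put $e_n=f_n=|I_n|$ and
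\[
R(i,j)=\{[x,y]:x+1\in I_i,\ y-1\in I_j\}.
\]
Condition (R2) and the first half of (R3) follow by comparing endpoints.

\smallskip\noindent\emph{The meaning of $in_q$.}
Let $X=O$, and let the interior of $[x,y]$ meet exactly the blocks $I_i,\dots,I_j$, with $i\ge2$. For an interior point $z\in I_n$, an interval $[z,y']$ with $y'$ in a distant block of color $n+1$ witnesses $in_{q_n}$. Conversely, let $[z,y']$ witness $in_q$, with $z\in I_n$. If $y'$ is beyond the end of $T_n$, then $q=q_n$. Otherwise $n=j$ and $y'\in I_j\cup I_{j+1}$. As $y'$ is interior to a link of color $\kappa(q)+1$, we get $\kappa(q)\in\{j-1,j\}$. Thus $in^c$ holds exactly for the colors $i,\dots,j$ if $i<j$, and for at most two colors if $i=j$.

Let $X=\bar O$. No $in_q$ holds at an interval starting at 0. At any other interval, $in_q$ says that $l_q$ holds at $[0,z]$ for some interior point $z$. For $z\in I_n$, this happens iff $q=q_n$.

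This proves (R1). Consider now an $X$-successor of an element of $C\cup R(i,j)$, as in (R3). Its first interior point (for $O$), or its last one (for $\bar O$), is in one of $I_{i-1},\dots,I_{j+1}$. These blocks have distinct colors, so the successor satisfies $\rho_{i,j}$ only if it is in $R(i,j)$. For $\bar O$, note that an interior reaching back to $I_0$ meets blocks of all colors. We have a layout, and Lemma~\ref{lem:layout} gives an infinite run.

\smallskip\noindent\emph{Building a model.}
Given a normal infinite run, take consecutive blocks $I_n$ of sizes $e_n$, starting at the point 2. Put $t_{q_n}$ on the interval $T_n$ with interior $I_n$. Put $l_{q_n}$ on the intervals whose left endpoint (for $O$) or right endpoint (for $\bar O$) is in $I_n$. Then $in_q$ says that the interior meets a block of state $q$, except that for $\bar O$ it fails at intervals starting at 0. So the layout is clean. By Lemma~\ref{lem:layout}, we can satisfy the first formula at $T_0$ and the second at $[0,1]$.
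\end{proof}

The last case is essentially the result of~\cite{RZ}. It also follows quickly from the previous one.

\begin{lemma}\label{lem:BE}
The fragment $\F{\bar B\bar E}$ is $\Sigma^1_1$-hard over $\SD$ and over $\Z$.
\end{lemma}

\begin{proof}
Asserting $\dia Y\top\wedge[Y]\dia Y\top$ at the root $[x_0,y_0]$, for $Y=\bar B,\bar E$, forces the order to be $\Z$. Identify $[x_0-1-a,y_0+1+b]$ with $(a,b)\in\N^2$. Assert $[\bar E]\dia{\bar B}d\wedge[\bar B]\dia{\bar E}d$, and assert under $[\bar B][\bar E]$ that at most one of $d$, $\dia{\bar B}d$, $\dia{\bar E}d$ holds. Then $d$ defines on $\N^2$ the graph of an increasing bijection, that is, the diagonal. So $\dia{\bar E}d$ defines the set $\{(a,b):a<b\}$ of intervals of $\N$, on which $\bar E$ acts as $E$ and $\bar B$ acts as itself. Relativization therefore reduces $\F{\bar BE}$ over $\N$ to our problem. Since $\F{\bar BE}$ defines $\dia O$, Lemma~\ref{lem:O} applies.
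\end{proof}

We can now prove row 5 of Theorem~\ref{thm:main}. A closed fragment outside rows 1--4 contains one of $O,\bar O,D,\bar D$. For $O$ and $\bar O$, use Lemma~\ref{lem:O} and mirroring; assume from now on that both are absent. If the fragment contains $D$, then, not being included in $\F{BDE}$, it contains one of $L,\bar L,\bar B,\bar E,\bar D$. If it contains $\bar D$ but not $D$, then it contains one of $L,\bar L,B,E$, or both $\bar B$ and $\bar E$. Up to mirroring, Lemmas~\ref{lem:D} and~\ref{lem:BE} cover all these cases.

\section{$\Sigma^0_1$-Completeness}\label{sec:re}

A closed fragment that falls in row 4 contains $D$ or $\bar D$. That row therefore follows from the next two lemmas, which include some cases needed in Section~\ref{sec:nat}.

\begin{lemma}\label{lem:rehard}
The fragments $\F D$ and $\F{\bar D}$ are $\Sigma^0_1$-hard over $\SD$, over $\Z$, and over $\N$. The fragment $\F{\bar O}$ is $\Sigma^0_1$-hard over $\N$.
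\end{lemma}

\begin{proof}
We reduce from the halting problem for two-counter machines~\cite{Minsky}. Take the program and the state $h$ of Lemma~\ref{lem:prog}, and let $\psi=\Box\Gamma\wedge\Dm^3\sigma_\star\wedge\Dm^3\sigma_h$.

Suppose that $\psi$ holds at a cell $z$ of a planar model. There are a $\star$-cell $p_0$ and a cell $p$ of state $h$, both $\le z-(3,3)$. They are incomparable, and by transposition we may assume that $p$ has the larger column. Every cell $\le z-(3,3)$ has room. So one of the $G$- and $G'$-walks from $p_0$ is rightward and reaches the column of $p$. There it has the label of $p$, so it is the $G$-walk; we cut it at that column. The points of the sets in Lemma~\ref{lem:walklayout} lie above a cell and are seen by $z$. They are thus cells satisfying $\Gamma$. We obtain a run visiting $h$, so the machine halts.

Conversely, if the machine halts, $\psi$ holds at some point $z$ of the standard model of a normal run. This point sees only finitely many live points. By Lemma~\ref{lem:standard}, $\psi$ remains true in any convex set containing them and $z$. After a translation, this set can be a box with top $z$, or the set of intervals of $\N$ or $\Z$ in either planar representation.

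For $\bar O$, let $p,w$ be new letters, and relativize $\psi$ to $w$ with $X=\bar O$. Consider
\[
\psi^w\wedge[\bar O]w\wedge\dia{\bar O}\Bigl(\dia{\bar O}\dia{\bar O}\top\wedge[\bar O]\bigl(p\wedge\neg w\wedge[\bar O](\neg p\wedge\neg w)\bigr)\Bigr).
\]
Suppose that it holds at $[x,y]$ over $\N$, and let $[a,b]$ witness the last conjunct. Then $a\ge2$. If $[a,b]$ had interior points $u<u'$, then $[a-2,u]$ would be reached both directly and through $[a-1,u']$, and would satisfy $p\wedge\neg p$. So $[a,b]=[x-1,x+1]$, and $w$ fails on all intervals of length at least 2 that end at or before $x$. The evaluation of $\psi^w$ is thus confined to $\{[x',y']:x'<x<y'<y\}$. Under $\bar O$, this set is the body of a box, with the root as its top. Hence the machine halts. Conversely, a box model of $\psi$ can be placed on such a set, with $w$ true exactly on the set and $p$ true exactly on the intervals ending at $x$.
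\end{proof}

\begin{lemma}\label{lem:reupper}
Satisfiability is in $\Sigma^0_1$ for $\F{\bar ABDE\bar E\bar L\bar O}$ and $\F{\bar AB\bar B\bar D\bar E\bar L\bar O}$ over $\N$, and for $\F{BDE}$ and $\F{\bar B\bar D}$ over $\SD$ and over $\Z$.
\end{lemma}

\begin{proof}
The modalities of the first fragment never increase the right endpoint, and those of $\F{BDE}$ never leave the root. In both cases only finitely many intervals matter, and we can enumerate roots and valuations.

The modalities of the second fragment never increase the left endpoint. For a fixed root $[x_0,y_0]$, represent each letter by $x_0+1$ sets of right endpoints, one for each left endpoint $x\le x_0$. Satisfiability at this root is then a sentence of monadic second-order logic over $(\N,<)$, which is decidable~\cite{Buchi}. It remains to enumerate the roots.

This covers $\F{\bar B\bar D}$ over $\N$ and, by mirroring, over $\Z^-$. Finite orders can be enumerated. We are left with a $\F{\bar B\bar D}$-formula $\varphi$ over $\Z$. Identify $[x_0-a,y_0+b]$ with $(a,b)\in\N^2$, so that a model is a sequence $C_0,C_1,\dots$ of $\omega$-words, its columns. Let $\Psi$ be the set of those $\psi$ for which $\dia{\bar D}\psi$ is a subformula of $\varphi$.

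Given $h\in(\N\cup\{\omega\})^\Psi$, we can evaluate all subformulas on a single column $C$, by reading $\dia{\bar D}\psi$ at position $b$ as $b<h(\psi)$. Let $\|C\|_h(\psi)$ be the supremum of the positions where $\psi$ then holds, with $\sup\emptyset=0$. By induction on subformulas, vectors $h_a$ satisfying
\begin{equation}\label{eq:sup}
h_a=\sup_{a'>a}\|C_{a'}\|_{h_{a'}}\qquad(a\in\N)
\end{equation}
give the true values of all subformulas. Every model has such vectors. They do not increase with $a$, so they are eventually constant. Hence, if $\varphi$ is satisfiable, there are $k$ and $h_0,\dots,h_k$ such that:
\begin{itemize}
\item[(i)] for some columns $C_0,\dots,C_k$, the formula $\varphi$ holds at position 0 of $C_0$ under $h_0$, and $h_{a-1}=\max(h_a,\|C_a\|_{h_a})$ for $1\le a\le k$;
\item[(ii)] the columns $C$ with $\|C\|_{h_k}\le h_k$ form a nonempty family, on which the supremum of $\|C\|_{h_k}$ is $h_k$.
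\end{itemize}
Conversely, given (i) and (ii), choose a nonempty countable subfamily with the same supremum. List each of its members infinitely often as $C_{k+1},C_{k+2},\dots$, and put $h_a=h_k$ for $a>k$. Then~\eqref{eq:sup} holds, and $\varphi$ is satisfied. For fixed $k,h_0,\dots,h_k$, conditions (i) and (ii) are monadic second-order sentences over $(\N,<)$, so we can enumerate these data and test them.
\end{proof}

\section{$\Pi^0_1$- and $\Er$-Completeness}\label{sec:ershov}

We now turn to the fragments of $\F{A\bar AB\bar B}$. The idea is to cut a model over $\Z$ at one point, and to record a vector that counts the intervals crossing the cut. The vectors that have a future form a recursively enumerable upward closed set. Those that have a past form a co-recursively enumerable downward closed set. Deciding whether two such sets meet turns out to be $\Er$-complete.

\subsection{Upper bounds}

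The following abstraction is a form of the row-by-row analysis of models in~\cite{MPS}.

\begin{definition}
A \emph{token system} consists of a finite set $Q$ of states, a relation $\theta\subseteq Q\times Q$, sets $I,F\subseteq Q$, and a family $\mathcal S$ of nonempty subsets of $Q$. A \emph{population} is a vector $v\in(\N\cup\{\omega\})^Q$, giving the number of tokens in each state; its \emph{support} is $\supp(v)=\{q:v(q)\ne0\}$.

In a \emph{run}, tokens are born in states of $I$, move along $\theta$ at every step, and never disappear. The support of the population is always in $\mathcal S$. If time is right-unbounded, every token visits $F$ infinitely often. A \emph{complete run} over a strongly discrete order has one token born at each point, and no others. A \emph{run from $v$} has population $v$ at time 0, and one token born at each later time.
\end{definition}

\begin{lemma}\label{lem:token}
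From an $\F{A\bar AB\bar B}$-formula $\varphi$ one can compute a token system and sets $Q_\varphi,Q_{\rm end}\subseteq Q$, with $Q_\varphi$ closed under $\theta$, such that:
\begin{itemize}
\item[\emph{(i)}] $\varphi$ is satisfiable over a strongly discrete order iff there is a complete run over it in which some token visits $Q_\varphi$, and whose last support, if there is one, is included in $Q_{\rm end}$;
\item[\emph{(ii)}] if $\dia A$ does not occur in $\varphi$, then $\varphi$ is satisfiable over $\Z$ iff there is a complete run over $\Z^-$ whose last support meets $Q_\varphi$ and consists of states from which some $\theta$-path visits $F$ infinitely often.
\end{itemize}
\end{lemma}

\begin{proof}
An \emph{atom} is a truth assignment to the subformulas of $\varphi$ that respects the Boolean connectives. The \emph{type} $\tau$ of a point consists of the sets $\mathit{In}(\tau)$ and $\mathit{Out}(\tau)$ of atoms of the intervals ending and starting there. The state of token $x$ at time $y\ge x$ is a tuple $(\tau_1,\tau_2,\alpha,U,V,Z)$. It guesses the types of $x$ and $y$, the atom of $[x,y]$ (absent if $x=y$), and the sets of atoms of the intervals $[x,y']$ with $y'<y$ and with $y'>y$. The component $Z$ is a set of pending atoms. We require that $\alpha$ makes $\dia{\bar A}\psi$, $\dia A\psi$, $\dia B\psi$, $\dia{\bar B}\psi$ true iff $\psi$ is true in some atom of $\mathit{In}(\tau_1)$, $\mathit{Out}(\tau_2)$, $U$, $V$, respectively.

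In initial states, $\tau_1=\tau_2$, the atom is absent, $U=Z=\emptyset$, and $V=\mathit{Out}(\tau_1)$. A transition keeps $\tau_1$ and leads to a state with an atom $\alpha'$. It adds $\alpha$, if present, to $U$, and satisfies $V=V'\cup\{\alpha'\}$. It sets $Z'=V'$ if $Z=\emptyset$, and $Z'=Z\setminus\{\alpha'\}$ otherwise. The set $F$ is given by $Z=\emptyset$, and $Q_{\rm end}$ by $V=\emptyset$. A nonempty set of states is in $\mathcal S$ if its members agree on $\tau_2$ and their atoms form exactly $\mathit{In}(\tau_2)$. A state is in $Q_\varphi$ if $\varphi$ is true in some atom of $\mathit{Out}(\tau_1)$.

A model of $\varphi$ gives a run as in (i). Conversely, in such a run every atom of $V$ occurs later on the same token. Indeed, it can leave $V$ only by occurring, and if it stays forever it enters $Z$ and must be removed. Hence $U$, $V$, $\mathit{Out}$, and $\mathit{In}$ are the sets of atoms that they are meant to be. Read the valuation off the atoms. By induction on subformulas, the atoms give the true values, which proves (i).

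For (ii), cut a run over $\Z$ at a time when some token is in $Q_\varphi$. Conversely, extend each token of the given run independently, along a path visiting $F$ infinitely often. This assigns atoms to all $[x,y]$ with $x\le0$. This set of intervals is closed under $\bar A$, $B$, and $\bar B$, and the same induction works on it.
\end{proof}

Write $u\sqsubseteq v$ if $u\le v$ and $\supp(u)=\supp(v)$. By Dickson's lemma, this is a well-quasi-order. If $u\sqsubseteq v$, a run from $u$ yields a run from $v$ with the same supports: each extra token \emph{copies} the moves of a token that starts in the same state. Define
\begin{align*}
\Fut&=\{v:\text{there is an infinite run from }v\},\\
\Past&=\{v:\text{some complete run over $\Z^-$ ends in a population }\sqsupseteq v\}.
\end{align*}
With respect to $\sqsubseteq$, the set $\Fut$ is upward closed and $\Past$ is downward closed. The next two lemmas hold uniformly in the token system. Their analogues for faulty counter machines are known~\cite{Mayr,DL}. Here we must also handle infinite populations, in which every single token has a birth time and its own acceptance condition.

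\begin{lemma}\label{lem:fut}
The set $\Fut$ is in $\Sigma^0_1$.
\end{lemma}

\begin{proof}
Let $u_n$ be the population of a run at time $n$. Call a pair $n<n'$ \emph{fair} if the following holds for each $q\in\supp(u_n)$. Among the tokens in $q$ at time $n$, all visit $F$ during $(n,n']$ if $u_n(q)$ is finite, and at least one does if $u_n(q)=\omega$. A \emph{lasso} is a finite run with a fair pair $n<n'$ such that $u_n\sqsubseteq u_{n'}$. A finite run is described by finitely many sequences of states, with multiplicities in $\N\cup\{\omega\}$. So it suffices to show that $v\in\Fut$ iff there is a lasso from $v$.

An infinite run has times $n_0<n_1<\cdots$ all of whose pairs are fair. Two of them give a lasso, since $\sqsubseteq$ is a well-quasi-order.

Conversely, repeat the segment $[n,n']$ of a lasso forever. Fix an enumeration of all tokens of the run being built. Each repetition starts from a population $\sqsupseteq u_n$. If $u_n(q)$ is finite, that many tokens in $q$ play the original roles and the others copy them, so all visit $F$. If $u_n(q)=\omega$, then in the $k$-th repetition the tokens in $q$ with index at most $k$ copy a token that visits $F$. The infinitely many others play the original roles. The supports are unchanged, and the repetition ends in a population $\sqsupseteq u_{n'}\sqsupseteq u_n$. Every token visits $F$ in all but finitely many repetitions.
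\end{proof}

\begin{lemma}\label{lem:past}
The set $\Past$ is in $\Pi^0_1$.
\end{lemma}

\begin{proof}
We first reduce to finite populations. Infinitely many tokens end in state $q$ iff, at every time, some token that ends in $q$ has already been born. Given $v$, attach to each token a tag from $Q$, chosen at birth and never changed. Require, besides the original condition on supports, that every tag $q$ with $v(q)=\omega$ be present at all times. Let $v'(q,q)$ be $v(q)$ if this is finite and 1 otherwise, and let $v'$ vanish off the diagonal. Then $v\in\Past$ iff $v'$ is in the set $\Past$ of the tagged system.

For finite populations, write $u\Rightarrow w$ if there is a finite run from $u$ whose last support is $\supp(w)$, and in which the tokens born during the run end in a population $\ge w$. Such a run has at least one step. We claim that a finite $v$ is in $\Past$ iff there is an infinite chain
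\[
\cdots\Rightarrow u_2\Rightarrow u_1\Rightarrow u_0=v .
\]
Suppose that a complete run has population $\sqsupseteq w$ at time $t$, with $w$ finite. Choose tokens realizing $w$, and a time $t'$ before all their births. Choose finitely many tokens present at $t'$ which, with those born in $(t',t]$, realize all the supports during $[t',t]$. Their population $u$ at $t'$ satisfies $u\Rightarrow w$, and it is $\sqsubseteq$ the full population at $t'$. Iterating gives a chain.

Conversely, concatenate the segments witnessing a chain. The initial tokens of each segment are played by tokens born in the preceding one. Every other token born before a segment copies, during that segment, an initial token in the same state; there is one, since the supports match. This defines the path of each token from its birth on, and yields a complete run ending in a population $\sqsupseteq v$. The claim is proved.

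For $k\ge1$, let $P_k$ be the set of populations that end a chain of $k$ arrows. These sets are downward closed and decrease with $k$, so they are eventually constant. Every element of their intersection therefore has a $\Rightarrow$-predecessor in the intersection. Thus $v\in\Past$ iff $v\in P_k$ for all $k$.

It remains to decide $v\in P_k$. We use the backward algorithm for well-structured systems~\cite{ACJT,FS}. The set $\{u:u\Rightarrow w\}$ is upward closed, and shrinks as $w$ grows in $\sqsubseteq$. So it suffices to compute its minimal elements from $w$, and to iterate $k$ times from $v$. Distinguish old tokens from those born during the run, and order pairs (old, new) of populations by $\sqsubseteq$ in each component. If $\supp(w)\notin\mathcal S$, the set is empty. Otherwise, the permitted final pairs form the upward closure of the pairs $(\mathbf 1_S,w)$ with $S\subseteq\supp(w)$.

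By copying, the one-step predecessors of the upward closure of a pair $z$ form an upward closed set. Its minimal elements have at most $|z|+2|Q|$ tokens, where $|z|$ is the number of tokens of $z$: keep the tokens that move to $z$, and one token in each occupied state of each component. So they can be computed. Add predecessors until the upward closure stops growing, which happens since $\sqsubseteq$ is a well-quasi-order. The minimal pairs without new tokens give the required elements.
\end{proof}

\begin{lemma}\label{lem:upper}
Satisfiability for $\F{A\bar AB\bar B}$ is in $\Sigma^0_1$ over $\N$, in $\Pi^0_1$ over $\Z^-$, and in $\Er$ over $\Z$ and over $\SD$. Satisfiability for $\F{\bar AB\bar B}$ is in $\Pi^0_1$ over $\Z$ and over $\SD$.
\end{lemma}

\begin{proof}
Over $\N$, we search for a complete run over a finite order whose last population is in $\Fut$ and has a token in $Q_\varphi$. Over $\Z^-$, Lemma~\ref{lem:token}(i) reduces the problem to a finite disjunction of conditions $\mathbf 1_S\in\Past$. Lemma~\ref{lem:token}(ii) does the same for $\F{\bar AB\bar B}$ over $\Z$.

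For $\F{A\bar AB\bar B}$ over $\Z$, let $\Fut_\varphi$ consist of the elements of $\Fut$ whose support meets $Q_\varphi$. By cutting and joining runs, $\varphi$ is satisfiable iff $\Fut_\varphi\cap\Past\ne\emptyset$. Enumerate $\Fut_\varphi$ and the complement of $\Past$, holding at most one \emph{candidate} at a time. When there is none, adopt an enumerated element of $\Fut_\varphi$ that is not $\sqsupseteq$ any earlier candidate, if one is available. Discard the candidate when it is found to be outside $\Past$. The current guess is ``satisfiable'' iff a candidate is held.

Since $\sqsubseteq$ is a well-quasi-order, there are finitely many candidates. If one is held forever, it is in the intersection. Otherwise every element of $\Fut_\varphi$ is above a discarded candidate, and so is outside $\Past$. The guess is thus correct in the limit.

We bound the changes by the usual ranking for Dickson's lemma (see, e.g.,~\cite{BG}). Code populations in $\N^d$, with $d=3|Q|$, by sending an entry $0$ to $(1,0,0)$, an entry $\omega$ to $(0,1,0)$, and any other entry $n$ to $(0,0,n)$. Then no candidate has a code $\ge$ that of an earlier one. A \emph{slab} is a subset of $\N^d$ obtained by fixing some coordinates, and its dimension is the number of free ones. We maintain a finite list of slabs covering all vectors that are not above the code of a candidate, starting with $\N^d$. When a candidate with code $z$ is adopted, take a slab of the list containing $z$. Replace it by the slabs obtained by fixing one further coordinate $i$ to a value below $z_i$. The natural sum $\xi$ of the ordinals $\omega^{\text{dimension}}$ over the list strictly decreases. Let the current ordinal be $\xi\oplus\xi$, plus 1 if a candidate is held. It starts at $\omega^d\cdot2$ and decreases at every change of the guess.

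The bounds over $\SD$ follow by taking the union over the four kinds of orders. Here we use that $\F{A\bar AB\bar B}$ is decidable over finite orders~\cite{MPS}, and that $\F{\bar AB\bar B}$ is decidable over $\N$~\cite{BDMSS,BDMSSj}.
\end{proof}

\subsection{Lower bounds}

A \emph{counter machine} has finitely many transitions between control locations. Each increments a counter, decrements a positive counter, tests a counter for zero, or does nothing. In a \emph{lossy} run, counters may decrease arbitrarily after each transition; in an \emph{exact} run they do not. For distinguished transitions $\delta_-,\delta_0,\delta_+$, we consider three kinds of runs:
\begin{itemize}
\item a \emph{left} run is indexed by $\Z^-$ and takes $\delta_-$ infinitely often;
\item a \emph{two-sided} run is indexed by $\Z$, and takes $\delta_-$ at arbitrarily early times and $\delta_+$ at arbitrarily late times;
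\item a \emph{right} run is indexed by $\N$, starts with $\delta_0$ and all counters zero, and takes $\delta_+$ infinitely often.
\end{itemize}
For the first two kinds, we assume that every control path from one occurrence of $\delta_-$ to the next tests each counter for zero. For the third, we assume that no transition can precede $\delta_0$. The next encoding is in the style of~\cite{MPS,BDMSS}.

\begin{lemma}\label{lem:enc}
Let $\F Y$ be $\F B$ or $\F{\bar B}$. From a machine one can compute:
\begin{itemize}
\item[\emph{(i)}] an $\F{\bar AY}$-formula that is satisfiable over $\Z$ and over $\Z^-$ if there is an exact left run, and is unsatisfiable over $\SD$ if there is no lossy one;
\item[\emph{(ii)}] an $\F{\bar AYL}$-formula that is satisfiable over $\Z$ if there is an exact two-sided run, and is unsatisfiable over $\SD$ if there is no lossy one;
\item[\emph{(iii)}] an $\F{\bar AYL}$-formula that is satisfiable over $\N$ if there is an exact right run, and is unsatisfiable over $\N$ if there is no lossy one.
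\end{itemize}
\end{lemma}

\begin{proof}
Write $\chi\ll\chi'$ for $\chi'\rightarrow[B]\neg\chi$ or for $\chi\rightarrow[\bar B]\neg\chi'$, according to $\F Y$. Imposed globally, it says that no $\chi$-interval is a proper prefix of a $\chi'$-interval. Take a letter for each transition $\delta$, one for each counter $c$, and a letter $k$. Let $\Core$ say that at most one transition letter holds, and that, for all $\delta$ and $c$,
\[
\begin{array}{ll}
\top\ll\delta,\quad\neg c\ll c,\quad k\ll c,\qquad & \\
\delta\rightarrow\dia{\bar A}\bigvee\{\delta':\delta'\text{ can precede }\delta\},\qquad & \\
\delta\rightarrow\neg c & \text{unless $\delta$ increments $c$,}\\
\delta\rightarrow\dia{\bar A}(c\wedge k) & \text{if $\delta$ decrements $c$,}\\
\delta\rightarrow[\bar A]\neg c & \text{if $\delta$ tests $c$ for zero.}
\end{array}
\]
Let $\Core_-=\Core\wedge(\delta_-\rightarrow\dia{\bar A}\dia{\bar A}\delta_-)$. Let $\Core_0$ be $\Core$ with the second line, for $\delta=\delta_0$, replaced by $\delta_0\rightarrow[\bar A]\bot$. The three formulas are
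\begin{align*}
&\dia{\bar A}\delta_-\wedge[\bar A](\Core_-\wedge[\bar A]\Core_-),\\
&\dia{\bar A}\delta_-\wedge\dia L\top\wedge[L](\dia L\delta_+\wedge[\bar A][\bar A]\Core_-),\\
&[L](\dia L\delta_+\wedge[\bar A][\bar A]\Core_0).
\end{align*}

In a model of the first, $\Core$ holds on all intervals that end at or before the start of the root. In a model of the others, the order is right-unbounded and the core formula holds everywhere. Within this range, transition letters occur only on unit intervals. By the second line, all unit intervals in the range are labeled, and their labels form a control path of the required kind.

Let the value of $c$ at time $y$ be the number of $c$-intervals ending at $y$. If $x<y$ and $c$ holds at $[x,y+1]$, then $c\wedge\neg k$ holds at $[x,y]$. With the last three lines of $\Core$, this shows that the values at $y$ and $y+1$ are related by a lossy execution of the transition on $[y,y+1]$. All values are finite, since they grow by at most one per step, and are zero at arbitrarily early times or at time 0.

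Conversely, write an exact run on the unit intervals; in (i), end it at the start of the root. Match each decrement with the latest unmatched increment of the same counter. If an increment of $c$ on $[x,x+1]$ is matched with a decrement on $[y,y+1]$, put $c$ on all $[x,y']$ with $y'\le y$, and put $k$ on $[x,y]$. If it is never matched, put $c$ on all intervals starting at $x$. The formula is then satisfied.
\end{proof}

For $H\subseteq\N^d$, let $\up H$ be its upward closure under $\le$. The next construction combines two known ways of obtaining a reliable computation from a faulty machine. One repeats a space-bounded simulation forever~\cite{Mayr}. The other moves the space bound through all values, one unit at a time~\cite{OW,DL}; see also~\cite{HK} for its use in bimodal logic. We run the first in the future and the second in the past, on a shared vector of counters.

\begin{lemma}\label{lem:machine}
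From indices of recursively enumerable sets $H^+,H^-\subseteq\N^d$ one can compute machines with the following properties, both for exact and for lossy runs. The first has a two-sided run iff $\up H^+\not\subseteq\up H^-$. The second has a left run iff $\mathbf 0\notin H^-$. The third has a right run iff $\mathbf 0\in H^+$.
\end{lemma}

\begin{proof}
For $H\in\{H^+,H^-\}$, take a deterministic, nonterminating counter program that enumerates $H$. It uses registers $r_1,\dots,r_m$, initially zero, and the values of $(r_1,\dots,r_d)$ at an output location run through $H$. One register counts the steps, so the sum of the registers tends to infinity. Our machines have these registers and further counters $v=(v_1,\dots,v_d)$, $b$, $t$, and $T$.

The procedure $\mathit{Search}(H)$ starts with $t$ and all $r_j$ zero, and simulates the enumerator. It pays for each increment by decrementing $b$, and refunds each decrement to $b$. If $b$ is zero when an increment is due, it answers \emph{no}. At each output, it checks $r_i\le v_i$ for $i=1,\dots,d$, and answers \emph{yes} if all checks succeed. A check decrements $r_i$ and $v_i$ together, counting in $t$. It succeeds if $r_i$ is found to be zero, and fails if $v_i$ is found to be zero first. It then empties $t$, restoring $r_i$ and $v_i$. Before answering, the procedure empties all $r_j$ into $b$.

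A completed call cannot end with a larger $b$ or $v_i$ than it began with. Call it \emph{reliable} if it ends with the same $b$. In a reliable call nothing is lost from $b$, $t$, or the $r_j$, although the $v_i$ may decrease. Hence:
\begin{itemize}
\item[(a)] if a reliable call answers yes, the initial value of $v$ is in $\up H$;
\item[(b)] for each $u\in H$ there is a number $s(u)$ such that a reliable call answers yes whenever $b\ge s(u)$ and the final value of $v$ is $\ge u$.
\end{itemize}
For (b), let $s(u)$ be the largest sum of the registers up to the output of $u$, and note that a failed check leaves $v_i<u_i$. Exact calls terminate, are reliable, and preserve $v$.

The first machine is the following program. It blocks if a required answer or a decrement is not available.
\begin{enumerate}
\item Take $\delta_-$. Empty $b$, $t$, and all $r_j$. Move each $v_i$ to $t$ and back.
\item Any number of times: call $\mathit{Search}(H^-)$, require the answer no, and increment $b$.
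\item Move $T$ to $t$, and decrement $t$. While $t>0$, decrement $t$ and $b$, and increment $T$. Go to line 1 or to line 4.
\item Take $\delta_0$. Increment $b$ any number of times.
\item Forever: call $\mathit{Search}(H^+)$, require the answer yes, and take $\delta_+$.
\end{enumerate}
An \emph{epoch} is an execution of lines 1--3. It tests every counter for zero.

If $v\in\up H^+\setminus\up H^-$, there is an exact two-sided run with this value of $v$. Its $k$-th last epoch performs $k-1$ rounds of line 2 and takes $T$ from $k$ to $k-1$. In line 4 it chooses $b$ large enough.

Conversely, take a lossy two-sided run, and let $v^*$ be the value of $v$ on entering line 4. Outside checks and transfers, $v$ never increases. In line 5, $b$ does not increase from call to call, so some call is reliable. By (a), $v^*\in\up H^+$.

Each epoch ends with a value of $T$ that is smaller than its initial value, and is at most the value of $b$ after line 2. There are infinitely many epochs, so the values reached by $b$ in line 2 are unbounded. In that line, $b$ starts at 0 and grows by at most one per round. Hence, for every $s$, some round takes $b$ from $s$ to $s+1$. Its call is reliable, ends with $v\ge v^*$, and answers no. By (b), no $u\in H^-$ satisfies $u\le v^*$. Thus $v^*\in\up H^+\setminus\up H^-$.

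The second machine consists of lines 1--3. By the same arguments, it has a left run iff some vector is outside $\up H^-$, that is, iff $\mathbf 0\notin H^-$. The third consists of lines 4--5, and its right runs have $v=\mathbf 0$.
\end{proof}

\begin{lemma}\label{lem:lower}
The fragments $\F{\bar AB}$ and $\F{\bar A\bar B}$ are $\Pi^0_1$-hard over $\SD$, over $\Z$, and over $\Z^-$. The fragments $\F{\bar ABL}$ and $\F{\bar A\bar BL}$ are $\Sigma^0_1$-hard over $\N$, and $\Er$-hard over $\SD$ and over $\Z$.
\end{lemma}

\begin{proof}
For the first two bounds, apply Lemmas~\ref{lem:enc} and~\ref{lem:machine} to a set that is $\{\mathbf 0\}$ if a given machine halts, and empty otherwise.

For the last one, let $g$ and $o$ witness that a set is in $\Er$, and fix an input $n$. Choose $d\ge1$ with $o(n,0)<\omega^d$. Let $u_s\in\N^d$ be the vector of coefficients of $o(n,s)$, so that $u_s\le u_{s'}$ implies $o(n,s)\le o(n,s')$. Put
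\[
H^+=\{u_s:g(n,s)=1\},\qquad H^-=\{u_s:o(n,s+1)<o(n,s)\}.
\]
Let $u^*$ be the eventual value of $u_s$. Every $u_s\ne u^*$ is in $H^-$. On the other hand, $u^*\notin\up H^-$, since all elements of $H^-$ represent larger ordinals. So $\up H^+\not\subseteq\up H^-$ iff $u^*\in H^+$. As $g$ is constant while $o$ is, this holds iff $\lim_sg(n,s)=1$. Lemmas~\ref{lem:machine} and~\ref{lem:enc}(ii) complete the reduction.
\end{proof}

Up to mirroring, a closed fragment that falls in row 2 of Theorem~\ref{thm:main} contains $\bar A$ and one of $B,\bar B$. One that falls in row 3 contains $L$ as well. Both rows follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower}, and the proof of Theorem~\ref{thm:main} is complete.

\section{Degrees of Undecidability over $\N$}\label{sec:nat}

Over $\N$, a fragment and its mirror image can have different degrees. For instance, $\F O$ is $\Sigma^1_1$-complete and $\F{\bar O}$ is $\Sigma^0_1$-complete, while $\F{A\bar AB\bar B}$ is $\Sigma^0_1$-complete and $\F{A\bar AE\bar E}$ is $\Pi^0_1$-complete. The $\Er$-complete degree, for which we used time that is infinite in both directions, no longer occurs. The first row of the next theorem is again the result of~\cite{BDMSS,BDMSSj}.

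\begin{theorem}\label{thm:nat}
Let $\mathcal F$ be a closed fragment of HS. The complexity of its satisfiability problem over $\N$ is given by the first row of the following table that applies to it.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
 & $\mathcal F$ is included in & Satisfiability is\\
\hline
1 & $\F{A\bar AL\bar L}$, $\F{AB\bar BL\bar L}$, $\F{\bar AE\bar EL\bar L}$, or $\F{\bar AB\bar B\bar L}$ & decidable\\
2 & $\F{A\bar AE\bar EL\bar L}$ & $\Pi^0_1$-complete\\
3 & $\F{A\bar AB\bar BL\bar L}$, $\F{\bar ABDE\bar E\bar L\bar O}$, or $\F{\bar AB\bar B\bar D\bar E\bar L\bar O}$ & $\Sigma^0_1$-complete\\
4 & HS & $\Sigma^1_1$-complete\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
A fragment in row 2 contains $A$ and one of $E,\bar E$. Apply Lemmas~\ref{lem:upper} and~\ref{lem:lower} to its mirror image over $\Z^-$.

The upper bounds in row 3 are in Lemmas~\ref{lem:reupper} and~\ref{lem:upper}. If a fragment in this row contains $D$, $\bar D$, or $\bar O$, it is hard by Lemma~\ref{lem:rehard}. Otherwise it is included in $\F{A\bar AB\bar BL\bar L}$. Being outside row 1, it then contains $\bar A$, $L$, and one of $B,\bar B$, and Lemma~\ref{lem:lower} applies.

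A fragment in row 4 contains one of $D,\bar D,O,\bar O$. If it contains $O$ or $L$, it includes one of $\F O$, $\F{DL}$, $\F{\bar DL}$, $\F{L\bar O}$. Otherwise it does not contain $A$ either. As it is included in neither of the last two fragments of row 3, it contains one of $\bar B,\bar D$ and one of $D,E$. The pair $\F{\bar BE}$ would define $O$, so the fragment includes $\F{\bar BD}$, $\F{D\bar D}$, or $\F{\bar DE}$. All these cases are $\Sigma^1_1$-hard by Lemmas~\ref{lem:D} and~\ref{lem:O}.
\end{proof}

Mirroring the table gives the classification over $\Z^-$.

\end{document}
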